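# A Short Proof of Direct Recovery of the Difference DAG Between Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two causal networks can be dense and still differ in only a few edges. The main theorem of Ghoshal, Bello and Honorio states that, for linear structural equation models with a common causal order, this difference can be learned directly from $O(d^2\log p)$ samples. Here $p$ is the number of variables and $d$ measures the sparsity of the change. We show that the theorem is false as printed: under its hypothesis, no algorithm can achieve its conclusion, even for $p=2$. We repair the hypothesis and prove the entire conclusion for a simplified algorithm. The proof of correctness consists of one Schur complement and one pair of inclusions. The repaired population hypothesis holds for almost all parameters, and undoing any one of the repairs destroys identifiability.

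## 1 Introduction and Related Work

When a system such as a gene regulatory network is observed under two conditions, one often wants to know only which causal effects have changed. Learning both networks is wasteful if they are dense and nearly equal. The number of samples should instead depend on the size of the change.

This paper concerns the guarantee of that kind given by Ghoshal, Bello and Honorio [GBH] for two linear structural equation models (SEMs). Their Theorem 1 claims recovery of the skeleton of the difference DAG with no wrongly directed edge, and exact recovery when the two SEMs have the same noise variances. Their Theorem 2 and Corollary 2 are the finite-sample versions. Their argument computes the SEM left after marginalizing an arbitrary set of vertices, and then follows the ordering, orienting and pruning stages of the algorithm through five claims.

The closest earlier work is the DCI algorithm of Wang et al. [WSBU], which tests regression coefficients and residual variances for invariance. Our tests for unequal variances are theirs. In that setting our population theorem is essentially their Theorems 4.3 and 4.4 and Corollary 4.5, which we obtain without an analysis of d-connecting paths. Deleting vertices at which the precision difference has a zero diagonal entry is the idea of [GBH]. Varıcı et al. [VSST, Proposition 1] state an invariance close to the first identity of our Lemma 1, building on the marginalization lemma of [GBH]. Bystrova and Devijver [BD] develop a separation criterion for invariant regression coefficients. Malik et al. [MBGH] give an efficient algorithm under conditions on the topological layers of the difference DAG. We rely on the abstract of that paper and make no comparison with its proofs.

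**Contributions.**

1. We show that the printed theorem cannot be proved, for its own algorithm or any other (Theorem 4). What we prove is therefore a corrected theorem with the same conclusion.
2. We give a short proof of it (Lemma 1 and Theorem 1). The proof needs no formula for a marginal SEM and no estimated order. It is enough that the tested sets *include* the initial segments of the true order, without our knowing which sets those are.
3. We obtain the $O(d^2\log p)$ bound from a single high-dimensional estimate, with $d$ the sparsity of a single matrix (Corollary 1).
4. For equal variances, we also prove that the original algorithm of [GBH] is correct for almost all parameters (Appendix B).

## 2 Notation and Problem Statement

An SEM $(B,D)$ on $[p]=\{1,\dots,p\}$ is a system $X=BX+\xi$, where $\xi$ is centered with positive definite diagonal covariance $D$. An entry $B_{ij}\ne0$ is an edge $i\leftarrow j$, written $(i,j)$. We consider two SEMs $(B^{(\kappa)},D^{(\kappa)})$, $\kappa\in\{1,2\}$, with covariances $\Sigma^{(\kappa)}$ and a common unknown topological order. In proofs we number the vertices so that parents precede children. The algorithm does not use this numbering.

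The *difference DAG* is $\Delta^*=\operatorname{supp}(B^{(1)}-B^{(2)})$, and $\operatorname{skel}(\Delta^*)$ consists of its edges in both orientations. A set is *closed* if it contains the $\Delta^*$-parents of its members. Equation $l$ is *changed* if $B_{l*}$ or $D_{ll}$ differs between the SEMs. It *involves* $l$ and the parents of $l$ in either SEM.

For $S\subseteq[p]$ and distinct $i,j\in S$, put
$$
\Omega^{(\kappa,S)}=(\Sigma^{(\kappa)}_{SS})^{-1},\qquad
\Delta_\Omega^S=\Omega^{(1,S)}-\Omega^{(2,S)},
$$
$$
\beta^{(\kappa,S)}_{ij}=-\Omega^{(\kappa,S)}_{ij}/\Omega^{(\kappa,S)}_{ii},\qquad
\Gamma^S_{ij}=\beta^{(1,S)}_{ij}-\beta^{(2,S)}_{ij}.
$$
Thus $\beta^{(\kappa,S)}_{ij}$ is the coefficient of $X_j$ in the regression of $X_i$ on $X_{S\setminus\{i\}}$. Write $\Delta_\Omega=\Delta_\Omega^{[p]}$, let $U$ index its zero rows, and let $V=[p]\setminus U$. The norms $|\cdot|_1$, $|\cdot|_F$ and $|\cdot|_{\max}$ are entrywise, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_0$ counts nonzero entries.

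**Problem 1.** From samples of the two SEMs, find an edge set $\Delta$ such that
$$
\Delta^*\subseteq\Delta\subseteq\operatorname{skel}(\Delta^*),\qquad\text{and}\qquad \Delta=\Delta^*\ \text{ if } D^{(1)}=D^{(2)}. \tag{C}
$$

This is the conclusion of [GBH, Theorem 1]: the inclusions say that the skeleton is correct and that every edge given only one orientation has the right one. The hypothesis in [GBH] is the following.

- **(i°)** The edges at each vertex of $U$, and its noise variance, are unchanged.
- **(ii°)** For $(i,j)\in\Delta^*$, the partial correlation of $X_i$ and $X_j$ given $X_{S\setminus\{i,j\}}$ changes whenever $S\ni i,j$ is an initial segment, of size at most $|V|$, of a topological order of $\Delta^*$.

## 3 Results

The first result says that an initial segment of $V$ reveals the change in its last equation.

**Lemma 1.** *Suppose that no changed equation involves a vertex of $U$. For $i\in V$, let $P_i=V\cap[i]$. Then for $j\in P_i\setminus\{i\}$,*
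$$
(\Delta_\Omega^{P_i})_{ii}=\frac1{D^{(1)}_{ii}}-\frac1{D^{(2)}_{ii}},\qquad
(\Delta_\Omega^{P_i})_{ij}=\frac{B^{(2)}_{ij}}{D^{(2)}_{ii}}-\frac{B^{(1)}_{ij}}{D^{(1)}_{ii}},\qquad
\Gamma^{P_i}_{ij}=B^{(1)}_{ij}-B^{(2)}_{ij}.
$$
*The first identity also holds when $P_i=\{i\}$.*

*Proof.* Let $A$ contain the parents of its members in both SEMs. In each SEM we have $(I-B_{AA})X_A=\xi_A$, so
$$
\Omega^{(\kappa,A)}=\sum_{l\in A}w_l^{(\kappa)}w_l^{(\kappa)\top},\qquad 
w_l^{(\kappa)}=\frac{e_l-(B^{(\kappa)}_{lA})^\top}{\sqrt{D^{(\kappa)}_{ll}}}. \tag{1}
$$
Only changed equations give different terms, so the two matrices agree outside the principal block indexed by $A\cap V$. Passing to $\Omega^{(\kappa,A\cap V)}$ by a Schur complement therefore subtracts the same matrix from both blocks:
$$
\Delta_\Omega^{A\cap V}=(\Delta_\Omega^A)_{A\cap V,\,A\cap V}. \tag{2}
$$
Take $A=[i]$. Only the term $l=i$ of (1) contributes to row $i$, which gives the first two identities.

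If equation $i$ is unchanged, row $i$ of $\Delta_\Omega^{P_i}$ vanishes, and both sides of the third identity are zero. If it is changed, $P_i$ contains all parents of $i$. Since $\xi_i$ is uncorrelated with the earlier variables, $\beta_{ij}^{(\kappa,P_i)}=B^{(\kappa)}_{ij}$. ∎

We treat two settings together. In setting (E) it is known that $D^{(1)}=D^{(2)}$. In setting (G) nothing is known about the variances. Each setting has a statistic $t^S_{ij}$ for the candidate edge $(i,j)$, and a family $\mathcal S$ on which we will require changes to be visible.

| Setting | $t^S_{ij}$ is the least absolute value among | $\mathcal S$ |
|---|---|---|
| (E) | $(\Delta_\Omega^S)_{jj},\ (\Delta_\Omega^S)_{ij}$ | closed subsets of $V$ |
| (G) | $(\Delta_\Omega^S)_{jj},\ \Gamma^S_{ij},\ \Gamma^S_{ji}$ | all subsets of $V$ |

**Algorithm 1.**

1. Compute $\Delta_\Omega$ and the index set $V$ of its nonzero rows.
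2. In (E), let $\mathcal F$ consist of $V$ and all sets reachable from it by steps $S\to S\setminus\{j\}$ with $(\Delta_\Omega^S)_{jj}=0$. In (G), let $\mathcal F$ consist of all subsets of $V$.
3. Return the set $\Delta$ of pairs $(i,j)$ of distinct vertices of $V$ such that $t^S_{ij}\neq0$ for every $S\in\mathcal F$ containing both.

**Assumption 1.**

- **(i)** No changed equation involves a vertex of $U$.
- **(ii)** $t^S_{ij}\ne0$ whenever $(i,j)\in\Delta^*$ and $i,j\in S\in\mathcal S$.

Condition (i) extends (i°) from the edges at a vertex to the equations in which it appears. In (E), condition (ii) concerns only sets that already occur in (ii°). It asks for the two nonvanishing statements that [GBH] attribute to (ii°) in their Claims (iii) and (iv), although neither follows from it. The earlier version of [GBH] includes a diagonal condition of this kind. In (G), condition (ii) is implied by [WSBU, Assumptions 4.1 and 4.2].

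**Theorem 1.** *In either setting, under Assumption 1, Algorithm 1 applied to the true covariance matrices returns a set $\Delta$ satisfying* (C).

*Proof.* We claim that
$$
\{P_i: i\in V\}\ \subseteq\ \mathcal F\ \subseteq\ \mathcal S. \tag{3}
$$
In (G) this is trivial. In (E), Lemma 1 gives $(\Delta_\Omega^{P_i})_{ii}=0$, so deleting the vertices of $V$ from last to first reaches every $P_i$. For the second inclusion, $V$ is closed by (i). If $S$ is closed and $(\Delta_\Omega^S)_{jj}=0$, then $j$ has no $\Delta^*$-child in $S$ by (ii), so $S\setminus\{j\}$ is closed. This proves (3).

Every edge of $\Delta^*$ has both ends in $V$ by (i), and it is returned by (ii) and the second inclusion in (3). Now let $j<i$ lie in $V$. By the first inclusion, $P_i$ is tested, and Lemma 1 gives two facts.

- If $D^{(1)}_{ii}=D^{(2)}_{ii}$, then $t^{P_i}_{ji}=0$, so the backward pair $(j,i)$ is rejected.
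- If $(i,j)\notin\Delta^*$, then $t^{P_i}_{ij}=t^{P_i}_{ji}=0$, so both orientations are rejected. In (G) this is because $\Gamma^{P_i}_{ij}=0$. In (E) it is because $(\Delta_\Omega^{P_i})_{ij}=(\Delta_\Omega^{P_i})_{ii}=0$.

Together these give (C). ∎

**Computational Complexity.** After Step 1, the algorithm inverts at most $2^{|V|}$ pairs of matrices, each of order at most $|V|\le\|\Delta_\Omega\|_0$. The pruning stages of [GBH] and [WSBU] are also exponential in $|V|$ in the worst case.

### 3.1 Finite-Sample Guarantees

The finite-sample algorithm uses estimates and sets to zero each estimate of absolute value at most $\varepsilon>0$.

**Assumption 2.** Assumption 1 holds with $t^S_{ij}\ge2\varepsilon$ in (ii), and every nonzero row of $\Delta_\Omega$ has an entry of absolute value at least $2\varepsilon$.

The margin on rows is absent from [GBH]. It is what allows thresholding to find $V$.

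**Theorem 2.** *Under Assumption 2, the output satisfies* (C) *whenever $\Delta_\Omega$ and all $\Delta_\Omega^S$ with $S\subseteq V$, and in* (G) *also the $\Gamma^S$, are estimated with entrywise error less than $\varepsilon$.*

*Proof.* After thresholding, every true zero is zero, and every quantity bounded below in Assumption 2 is nonzero. Hence Step 1 finds $V$. The proof of Theorem 1 uses nothing else about the tested values. ∎

Only Step 1 is high-dimensional. For it we use, as [GBH] do, the estimator of Zhao, Cai and Li [ZCL]. With sample covariances $\widehat\Sigma^{(\kappa)}$, it is
$$
\widehat\Delta_\Omega\in\operatorname*{argmin}_M\Big\{|M|_1:\ \big|\widehat\Sigma^{(1)}M\widehat\Sigma^{(2)}-\widehat\Sigma^{(2)}+\widehat\Sigma^{(1)}\big|_{\max}\le\lambda\Big\}. \tag{4}
$$
For $S\subseteq V$ we simply invert the small blocks $\widehat\Sigma^{(\kappa)}_{SS}$.

Fix $d\ge\max(1,\|\Delta_\Omega\|_0)$. The parameter $d$ of [GBH] is a maximum of $\|\Delta_\Omega^S\|_0$ over a family containing $V$, so it is at least $\|\Delta_\Omega\|_0$. Fix $L\ge2$ such that all $\Sigma^{(\kappa)}_{ii}$ lie in $[2/L,L]$. Let $\mu=\lambda_{\min}(\Sigma^{(1)})\lambda_{\min}(\Sigma^{(2)})$, and let $K$ be the largest absolute off-diagonal entry of $\Sigma^{(2)}\otimes\Sigma^{(1)}$.

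The incoherence condition is $K\le\mu/(2d)$. This is the form used in the proofs of [GBH]. Their printed definition of $K$ also includes $\Sigma^{(1)}_{11}\Sigma^{(2)}_{22}\ge\mu$, which would make the condition impossible to satisfy.

**Theorem 3.** *Suppose that $K\le\mu/(2d)$ and that $|\widehat\Sigma^{(\kappa)}-\Sigma^{(\kappa)}|_{\max}\le\eta\le1/(2Ld)$ for both $\kappa$. With $\lambda=4L^2d\eta$, all the estimates in Theorem 2 have entrywise error at most $16L^5d\eta$.*

**Corollary 1.** *Suppose that Assumption 2 holds with $\varepsilon\le1$, that $K\le\mu/(2d)$, and that the standardized variables are sub-Gaussian with parameter $s$. Take $\lambda=4\varepsilon/(17L^3)$. If the numbers of independent samples from the two SEMs satisfy*
$$
\min(n_1,n_2)\ \ge\ C(L,s)\,\frac{d^2}{\varepsilon^2}\log\frac{2p}{\delta},
$$
*then the output satisfies* (C) *with probability at least $1-\delta$.*

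Both are proved in Appendix A.

### 3.2 Fundamental Limits

We now show why the hypothesis had to change. Given a positive definite covariance matrix and any order of the variables, regressing each variable on its predecessors gives an SEM with that covariance. Two orders therefore give two pairs of Gaussian SEMs that no data can distinguish.

**Theorem 4.** *Consider Gaussian pairs with $p=2$ satisfying* (i°) *and* (ii°). *For all sample sizes, every estimator has worst-case error probability at least $1/2$ for each of the following tasks:*

- (a) *recovering $\Delta^*$ when $D^{(1)}=D^{(2)}$;*
- (b) *recovering $\operatorname{skel}(\Delta^*)$ in general.*

*Proof.* (a) Take $\operatorname{Var}X_1=\operatorname{Var}X_2=1$, with correlation $1/2$ in the first SEM and $-1/2$ in the second. In either order, the edge weight changes from $1/2$ to $-1/2$, while the noise variances stay at $1$ and $3/4$. We have $U=\emptyset$ and the correlation changes. So both orders satisfy the hypothesis, and their difference DAGs are opposite.

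(b) Take
$$
\Sigma^{(1)}=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad 
\Sigma^{(2)}=\begin{pmatrix}1&1\\1&4\end{pmatrix},\qquad\text{so that}\qquad
\Delta_\Omega=\frac23\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$
Again $U=\emptyset$, and the correlation changes from $1/\sqrt2$ to $1/2$. In the order $1,2$ the edge has weight $1$ in both SEMs, so $\Delta^*=\emptyset$. In the order $2,1$ its weight changes from $1/2$ to $1/4$.

In each case, two admissible pairs have the same data distribution and different correct answers. ∎

These examples also satisfy the finite-sample Assumption 3 of [GBH], with $\varepsilon=0.1$. The next two results, proved in Appendix A, show that Assumption 1 is mild and that each of its repairs is needed.

**Proposition 1.** *Fix the two DAGs, and fix which weights and variances the SEMs share. Then Assumption 1 holds for Lebesgue-almost all values of the parameters.*

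**Proposition 2.** *No algorithm can guarantee* (C) *after any one of the following changes to Assumption 1:*

1. *dropping $(\Delta_\Omega^S)_{jj}$ from $t^S_{ij}$;*
2. *in* (G), *requiring a changed partial correlation in place of $\Gamma^S_{ij},\Gamma^S_{ji}\ne0$;*
3. *in* (G), *restricting $\mathcal S$ to closed sets;*
4. *in* (E), *requiring a changed partial correlation in place of $(\Delta_\Omega^S)_{ij}\ne0$;*
5. *in* (E), *replacing* (i) *by* (i°).

## 4 Conclusion

The recovery theorem of [GBH] is false under its printed hypothesis. Under a repaired one, its conclusion holds for a simple reason: true edges pass every test, and each pair that must be rejected fails on an initial segment of the causal order. The same argument tolerates estimation error and gives the $O(d^2\log p)$ bound. The minimax lower bound of [GBH] is a separate result and is not treated here.

## Appendix A: Detailed proofs

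**Proof of Theorem 3.** *Small blocks.* For $i\ne k$,
$$
|\Sigma^{(1)}_{ik}|\,\lambda_{\min}(\Sigma^{(2)})\le|\Sigma^{(1)}_{ik}|\,\Sigma^{(2)}_{11}\le K\le\mu/(2d).
$$
Hence $|\Sigma^{(1)}_{ik}|\le\Sigma^{(1)}_{ii}/(2d)$, and likewise for $\Sigma^{(2)}$.

Fix $\kappa$ and $S\subseteq V$, and drop the superscripts. Since $|S|\le d$, Gershgorin's theorem gives $\lambda_{\min}(\Sigma_{SS})\ge1/L$. Also $\|\widehat\Sigma_{SS}-\Sigma_{SS}\|\le d\eta\le1/(2L)$. Thus $\|\Omega\|\le L$ and $\|\widehat\Omega\|\le2L$, and the error
$$
E=\widehat\Omega-\Omega=\widehat\Omega(\Sigma_{SS}-\widehat\Sigma_{SS})\Omega
$$
has norm at most $2L^2d\eta$. Moreover $\Omega_{ii}\ge1/\Sigma_{ii}\ge1/L$, and similarly $\widehat\Omega_{ii}\ge1/(2L)$. So $|\beta_{ij}|\le L^2$ and
$$
|\widehat\beta_{ij}-\beta_{ij}|=|E_{ij}+\beta_{ij}E_{ii}|/\widehat\Omega_{ii}\le8L^5d\eta.
$$
Adding the errors for the two SEMs gives the claim for $\Delta_\Omega^S$ and $\Gamma^S$.

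*The estimate (4).* This is the standard cone argument [CT], as used in [ZCL] and [GBH]. The Schur complement identity (2) with $A=[p]$ holds by the definition of $V$. It gives $|\Delta_\Omega|_{\max}\le L$, because $\Delta_\Omega^V$ is a difference of positive definite matrices of norm at most $L$. So $|\Delta_\Omega|_1\le dL$.

Let $R(M)=\Sigma^{(1)}M\Sigma^{(2)}-\Sigma^{(2)}+\Sigma^{(1)}$, and let $\widehat R$ be its sample version. Then $R(\Delta_\Omega)=0$, and for $|M|_1\le dL$,
$$
|\widehat R(M)-R(M)|_{\max}\le3L\eta\cdot dL+2\eta\le\lambda .
$$
Hence $\Delta_\Omega$ is feasible and $|\widehat\Delta_\Omega|_1\le|\Delta_\Omega|_1$. It follows that $H=\widehat\Delta_\Omega-\Delta_\Omega$ has at least half of its $\ell_1$ norm on the support of $\Delta_\Omega$, so $|H|_1\le2\sqrt d\,|H|_F$. Also $|\Sigma^{(1)}H\Sigma^{(2)}|_{\max}=|R(\widehat\Delta_\Omega)|_{\max}\le2\lambda$. Therefore
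$$
\frac{\mu}{4d}|H|_1^2\le\mu|H|_F^2\le\langle H,\Sigma^{(1)}H\Sigma^{(2)}\rangle\le2\lambda|H|_1,
$$
and $|H|_1\le8d\lambda/\mu$. Isolating one term of $(\Sigma^{(1)}H\Sigma^{(2)})_{ij}$ gives
$$
(4/L^2)|H_{ij}|\le\Sigma^{(1)}_{ii}\Sigma^{(2)}_{jj}|H_{ij}|\le2\lambda+K|H|_1\le6\lambda .
$$
Thus $|H|_{\max}\le6L^4d\eta$. ∎

**Proof of Corollary 1.** We use [RWRY, Lemma 1]. Suppose a centered vector has standardized coordinates that are sub-Gaussian with parameter $s$, and put $v=(1+4s^2)\max_i\Sigma_{ii}$. Then the sample covariance of $n$ independent copies satisfies
$$
\Pr\{|\widehat\Sigma_{ij}-\Sigma_{ij}|>\eta\}\le4\exp\big(-n\eta^2/(128v^2)\big)\qquad(0<\eta<8v).
$$
Take $\eta=\varepsilon/(17L^5d)$ and a union bound over the $2p^2$ entries. Then apply Theorems 3 and 2. ∎

**Proof of Proposition 1.** There are finitely many conditions, each requiring that a rational function of the parameters, or a row of such functions, be nonzero. It suffices to exhibit one parameter value for each condition.

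For (ii), take unit variances and zero weights, except that $(i,j)$ has weight $1$ in one SEM. For every $S\ni i,j$, the quantities $(\Delta_\Omega^S)_{jj}$, $(\Delta_\Omega^S)_{ij}$, $\Gamma^S_{ij}$ and $\Gamma^S_{ji}$ then have absolute values $1,1,1$ and $\frac12$.

For (i), let equation $l$ involve $u$ and have an unshared parameter. Give all other equations zero weights and unit variances. By (1), $\Delta_\Omega=ww^\top-zz^\top$ with $w_l,z_l>0$, and we can arrange that $w\ne z$ and $(w_u,z_u)\ne(0,0)$. If row $u$ vanished, then $w_uw=z_uz$. This would give $|w_u|=|z_u|\neq0$ and so $w=\pm z$, which is impossible. ∎

**Proof of Proposition 2.** Items 1 and 2 follow from examples (a) and (b) in the proof of Theorem 4.

For the other items, let $\operatorname{Var}X_1=1$, and let the remaining variables be $mX_1+Z$, where $Z$ is independent of $X_1$ with covariance $Q$. The precision matrix on $\{1\}\cup T$ has blocks
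$$
\Omega_{11}=1+m_T^\top Q_{TT}^{-1}m_T,\qquad \Omega_{T1}=-Q_{TT}^{-1}m_T,\qquad\Omega_{TT}=Q_{TT}^{-1}. \tag{5}
$$

*Item 3.* Let $m=(1,1)$. Let $Z_2,Z_3$ have unit variances, with correlation $0$ in the first SEM and $1/2$ in the second. The precision matrices are
$$
\begin{pmatrix}3&-1&-1\\-1&1&0\\-1&0&1\end{pmatrix}
\qquad\text{and}\qquad
\frac13\begin{pmatrix}7&-2&-2\\-2&4&-2\\-2&-2&4\end{pmatrix}.
$$
All their diagonal entries and regression coefficients differ. The order $1,2,3$ gives $\Delta^*=\{(3,1),(3,2)\}$, and the order $1,3,2$ gives $\Delta^*=\{(2,1),(2,3)\}$. In each case the only closed set containing a changed edge is the full set. Both pairs are thus admissible, and their skeletons differ.

In the last two items, $Q$ is common to the two SEMs, so every order starting with $1$ gives equal noise variances. Put $h_T=Q_{TT}^{-1}(m^{(2)}-m^{(1)})_T$. By (5), only edges out of $1$ can change. The edge $(i,1)$ changes exactly when $(h_T)_i\ne0$, where $\{1\}\cup T$ is the initial segment ending at $i$.

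*Item 4.* On the vertices $a,b,c$, take
$$
Q=\begin{pmatrix}1&1&1\\1&2&2\\1&2&3\end{pmatrix},\qquad m^{(1)}=(0,r,0),\qquad m^{(2)}=(1,1+r,2).
$$
Then $h_T\neq0$ for singletons, and
$$
h_{ab}=(1,0),\quad h_{ac}=(\tfrac12,\tfrac12),\quad h_{bc}=(-\tfrac12,1),\quad h_{abc}=(1,-1,1).
$$
So $U=\emptyset$, and $(b,1)$ is changed in the order $1,b,a,c$ but not in the order $1,a,b,c$.

At $r=0$, for every nonempty $T$, the entry $\Omega_{11}$ changes. So does every partial correlation with $X_1$, except that of $X_b$ for $T=\{a,b\}$. These changes persist for small $r\ne0$. The exceptional partial correlation then changes too, because $\Omega_{b1}=-r$ and $\Omega_{bb}=1$ in both SEMs while $\Omega_{11}$ differs. Both orders are therefore admissible.

*Item 5.* Take unit noise variances, source vertices $1$ and $u$, and
$$
X_a=\theta X_1+X_u+\xi_a,\qquad X_b=X_u+2X_a+\xi_b,\qquad X_c=\theta X_1-X_u+X_b+\xi_c,
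$$
with $\theta=0$ in the first SEM and $\theta=1$ in the second. The two contributions to $\Omega_{u1}$ in (1) cancel, and the rest of row $u$ does not depend on $\theta$. Hence $u\in U$. On $a,b,c$ we have
$$
m=\theta\,(1,2,3),\qquad Q=\begin{pmatrix}2&5&4\\5&14&11\\4&11&10\end{pmatrix}.
$$
Again $h_T\ne0$ for singletons, and
$$
h_{ab}=\tfrac13(4,-1),\quad h_{ac}=\tfrac12(-1,1),\quad h_{bc}=\tfrac1{19}(-13,20),\quad h_{abc}=(1,-1,1).
$$
So $U=\{u\}$, and by (5) we have $t^S_{i1}\ne0$ for all $S\subseteq V$ containing $1$ and $i\neq 1$. This pair satisfies (i°) and (ii), and $(b,1)\notin\Delta^*$.

In the order $1,a,b,c,u$, the vertex $u$ has no children, and its equation is unchanged because $u\in U$. That pair also satisfies (i°) and (ii), but has $(b,1)\in\Delta^*$. ∎

## Appendix B: Comparison with the original algorithm

With unequal variances, the algorithm of [GBH] has to be modified. If $1\to2$ has an unchanged nonzero weight and only $D_{22}$ changes, then all four entries of $\Delta_\Omega$ are nonzero, and that algorithm returns a false edge.

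With equal variances it can be kept, at the price of a stronger hypothesis. It sets $S_0=V$ and $S_{a+1}=\{j\in S_a:(\Delta_\Omega^{S_a})_{jj}\ne0\}$. Say that $j$ has *round* $a$ if $j\in S_a\setminus S_{a+1}$. Provided every vertex of $V$ gets a round, the algorithm returns $(i,j)$ exactly when

- the round of $i$ is less than the round $b$ of $j$, and
- $(\Delta_\Omega^S)_{ij}\ne0$ for all $S$ with $S_b\cup\{i\}\subseteq S\subseteq V$.

Here we read the subsets in its pruning step as the sets to be marginalized out, as the proof of Claim (v) in [GBH] does.

**Proposition 3.** *Let $D^{(1)}=D^{(2)}$ and let Assumption 1(i) hold. Suppose that for every $(l,m)\in\Delta^*$ and every $S\subseteq V$ containing $m$:*

- (α) *$(\Delta_\Omega^S)_{lm}\ne0$ if $l\in S$;*
- (β) *$(\Delta_\Omega^S)_{mm}\ne0$ if $S$ contains $l$ or a vertex reachable from $l$ along unchanged edges.*

*Then the algorithm of* [GBH] *returns $\Delta^*$. For equal variances, these hypotheses hold for almost all parameters.*

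*Proof.* Let $\operatorname{An}(S)$ be $S$ together with its ancestors in the union of the two DAGs. We first show that
$$
j\notin S_{a+1}\quad\Longrightarrow\quad j\text{ has no }\Delta^*\text{-child in }\operatorname{An}(S_a). \tag{6}
$$
Otherwise there is a directed path from $j$ to $S_a$ that starts with a changed edge and has no interior vertex in $S_a$. Let $m\to l$ be its last changed edge. Then $m\in V\setminus S_{a+1}$, so $m$ has a round $b\le a$. But $S_b$ contains the end of the path, contradicting (β).

*Every vertex gets a round.* Suppose $S_a\neq\emptyset$, let $k$ be its last vertex, and let $A=\operatorname{An}(S_a)$. Column $k$ of $B_{AA}$ is zero, and the columns indexed by $A\setminus S_a$ are unchanged by (6). By (1), the two precision matrices on $A$ agree on the principal block $(A\setminus S_a)\cup\{k\}$. A Schur complement gives $(\Delta_\Omega^{S_a})_{kk}=0$.

*True edges are returned.* If $(i,j)\in\Delta^*$, then $i$ has an earlier round than $j$ by (6), and (α) keeps the edge.

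*False edges are pruned.* Let $(i,j)\notin\Delta^*$, where $i$ and $j$ have rounds $a<b$. Put $A=\operatorname{An}(S_b\cup\{i\})\subseteq\operatorname{An}(S_a)$. Term $l$ of (1) contributes to entry $(i,j)$ only if $l=i$ or $l$ is a child of $i$. In the second case $l\in\operatorname{An}(S_b)$, by acyclicity. In both cases $B_{li}$ and $B_{lj}$ are unchanged, by (6) and because $(i,j)\notin\Delta^*$. Hence $(\Delta_\Omega^A)_{ij}=0$, and by (2) the set $S=A\cap V$ prunes the edge.

Finally, the proof of Proposition 1 shows that (i) and (α) hold almost everywhere. For (β), use the same parameter value as for (α), with weight $1$ also on the unchanged path from $l$ to $S$. Then $X_m$ has variance $1$ in both SEMs and is correlated with $X_{S\setminus\{m\}}$ in exactly one of them, so $(\Delta_\Omega^S)_{mm}\ne0$. ∎
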